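\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{The Optimal Rate of the Steepest Descent Method\\ for Pseudo-Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a pseudo-convex function with an $L$-Lipschitz gradient such that $\theta(f(x)-f^*)\le\ip{\nabla f(x)}{x-x^*}$ for some $\theta>0$. The steepest descent method minimizes $f$ at the rate $O(1/k)$. On convex functions, a good choice of step-sizes is known to improve the exponent. We prove that no such improvement holds throughout the pseudo-convex class. For every $\delta\in(0,1/2]$ there is $\theta=\delta^{O(1)}$ for which every deterministic step-size rule has worst-case error at least $\delta^{O(1)}LR^2/N^{1+\delta}$ after $N$ steps, where $R$ is the initial distance to the solution set. The rule may be non-monotone, use the whole history, and know $f$ exactly along every search ray. For monotone methods we obtain the sharp bound $cLR^2/N$ already at $\theta=1$, with one function that serves for all sequences of step-sizes.

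\medskip
\noindent{\bf keywords:} pseudo-convex function, steepest descent, adaptive step-size, line search, rate of convergence, lower bound\\
{\bf MSC classes:} 90C26, 90C30, 90C60, 65K05
\end{abstract}

\section{Introduction}

The steepest descent method (SDM) goes back to Cauchy \cite{Cauchy}. We use this name for every process
\begin{equation}\label{sdm}
x_{k+1}=x_k-\lambda_k\nabla f(x_k),\qquad \lambda_k\ge0,
\end{equation}
however the step-sizes are chosen. Exact line search, backtracking, and the rules of Barzilai and Borwein \cite{BB} and Yuan \cite{Yuan} all have this form. We call \eqref{sdm} a \emph{relaxation} process if the values $f(x_k)$ do not increase. Our question is how much the choice of step-sizes can gain when $f$ is pseudo-convex. We first recall the closest results.

In \cite{Gab}, Gabidullina proposed a fully adaptive relaxation variant of SDM (ASDM). She proved the rate $O(1/k)$ for smooth pseudo-convex functions with a bounded Lebesgue set, provided that
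\begin{equation}\label{theta}
\theta\,(f(x)-f^*)\le\ip{\nabla f(x)}{x-x^*}
\end{equation}
holds at the iterates for some $\theta>0$. That paper presents this rate as the best one known for SDM without convexity. It does not give a lower bound.

Inequality \eqref{theta}, required at all points, is also called quasar-convexity \cite{HMR,GG,HSS}. In \cite{HSS}, a method with momentum reaches accuracy $\epsilon$ under this condition in $O(\theta^{-1}\sqrt{LR^2/\epsilon}\,)$ iterations, with a logarithmic overhead in oracle calls. So the usual lower bounds, which apply to all first-order methods, cannot prove that $1/k$ is optimal for SDM.

In \cite{AP}, Altschuler and Parrilo showed that $1/k$ is \emph{not} optimal for SDM on convex functions. Their predetermined step-sizes give the exponent $\log_2(1+\sqrt2)\approx1.2716$. This exponent is sharp for predetermined step-sizes \cite{JH} (see also \cite{MC}), and an adaptive rule raises it to $51/40$ \cite{Ad}. Step-sizes alone can also accelerate the search for stationary points of non-convex functions with a Lipschitz Hessian \cite{HJ}.

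In \cite{GIGM} and \cite{YFL}, gradient descent was proved optimal under the restricted secant inequality with an error bound, and under the Polyak--{\L}ojasiewicz inequality, respectively. On those classes momentum does not help either.

The contributions of this paper are as follows. All bounds concern the worst case over all dimensions.

1) The exponent $1$ in \cite{Gab} is optimal for deterministic step-size rules (Theorem~\ref{main}). There is an absolute constant $b$ such that, for every $\delta\in(0,1/2]$, every rule has error at least $\delta^bLR^2/N^{1+\delta}$ after $N$ steps on some pseudo-convex function with $\theta=\delta^b$. Steps of any length and arbitrary line searches are allowed. For $\delta=1/\ln N$ this gives a class on which, up to logarithms, the best rate of SDM is exactly $1/N$, whereas momentum attains $1/N^2$.

2) For relaxation processes, the lower bound $cLR^2/N$ holds with $\theta=1$ and without logarithms (Theorem~\ref{mono}). Here the step-sizes may be chosen with complete knowledge of $f$.

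The idea behind the first result is the following. We start from a quadratic with eigenvalues on all dyadic scales. Near each iterate we add to every spectral component of the gradient a much larger vector that points in new directions. A long step then harms one component more than it helps all the others. On a convex function, short steps would soon remove the added vectors. On a pseudo-convex function they can be renewed indefinitely, because new faces of the Lebesgue sets may appear very quickly as the level decreases.

Several ingredients have earlier sources. Building a function during the run of a method is the resisting oracle technique of \cite{NY}. Gradients with a large new orthogonal component are used in \cite{GIGM}. The interplay of long and short steps on several scales is studied in \cite{Kel}. Defining a function through nested convex sets goes back to de Finetti and Fenchel, and is used for counterexamples in \cite{BP}.

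Section~2 contains definitions and auxiliary lemmas. Section~3 treats relaxation processes, and Section~4 treats arbitrary rules. Section~5 gives conclusions and lists what remains open.

\section{Definitions and Preliminaries}

We consider the problem $\min_{x\in\R^n}f(x)$, with optimal value $f^*$ and solution set $X^*$. We write $R=\operatorname{dist}(x_0,X^*)$. The norm $\|\cdot\|$ is Euclidean, and $z_+$ is the componentwise positive part of $z$.

\begin{definition}[the class $\cP(L,\theta)$]
A differentiable function is \emph{pseudo-convex} \cite{Man} if $f(y)<f(x)$ implies $\ip{\nabla f(x)}{y-x}<0$. The class $\cP(L,\theta)$ consists of the pseudo-convex functions on $\R^n$, for any $n$, that have an $L$-Lipschitz gradient and bounded Lebesgue sets, and satisfy \eqref{theta} for all $x\in\R^n$ and $x^*\in X^*$.
\end{definition}

These functions satisfy Condition~A of \cite{Gab} with $\mu=L/2$ and $\tau(x,y)=\|x-y\|^2$. They meet all the hypotheses of the convergence theorem for ASDM, with $D$ equal to the initial Lebesgue set.

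\begin{definition}[step-size rule]
A \emph{step-size rule} is any mapping that determines $\lambda_k\ge0$ in \eqref{sdm} from the points $x_j$, the gradients $\nabla f(x_j)$, and the functions
\[
\lambda\mapsto f(x_j-\lambda\nabla f(x_j)),\quad\lambda\in[0,\infty),\qquad j\le k.
\]
The rule may also depend on $L,\theta,R,f^*,n$ and the number of steps $N$.
\end{definition}

The following upper bound is known; see \cite{GG}.

\begin{lemma}[upper estimate]\label{upper}
If $f\in\cP(L,\theta)$ and $\lambda_k=1/L$, then $f(x_N)-f^*\le LR^2/(\theta N)$.
\end{lemma}
\begin{proof}
Put $\Delta_k=f(x_k)-f^*$. Since $\|\nabla f(x_k)\|^2\le2L(\Delta_k-\Delta_{k+1})$,
\[
\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2\theta\Delta_k/L+2(\Delta_k-\Delta_{k+1})/L .
\]
Sum over $k<N$, and use $\Delta_N\le\Delta_k$ and $\Delta_0\le LR^2/2$.
\end{proof}

\begin{lemma}[implicit pseudo-convex functions]\label{impl}
Let $F\in C^2(\R^n\times\R)$ be convex in $x$, with $\partial_tF\le-1/2$. Then the equation $F(x,f(x))=0$ defines a pseudo-convex function $f\in C^2$, and
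\begin{equation}\label{diff}
\nabla f=\frac{\nabla_xF}{|\partial_tF|},\qquad
\ip{\nabla^2f\,v}{v}=\frac{\ip{\nabla^2F\,\hat v}{\hat v}}{|\partial_tF|},\quad \hat v=(v,\ip{\nabla f}{v}),
\end{equation}
where $F$ is differentiated at $(x,f(x))$. If $F(x^*,t)=-t$ for all $t$, then
\[
\ip{\nabla f(x)}{x-x^*}\ge f(x)/|\partial_tF|.
\]
\end{lemma}
\begin{proof}
The implicit function theorem gives \eqref{diff}. For $t=f(x)$, convexity yields $\ip{\nabla_xF(x,t)}{y-x}\le F(y,t)$. The right side is negative if $f(y)<t$, and it equals $-t$ for $y=x^*$.
\end{proof}

\begin{lemma}[raising $\theta$ to one]\label{power}
Let $K\ge2$, $f\in\cP(L,1/K)$ and $f^*=0$. Suppose that \eqref{theta} holds with $\theta=1$ wherever $f>\bar t$, for some $\bar t>0$. Define $\Phi$ by $\Phi(0)=0$ and $\Phi'(t)=\min\{t/\bar t,1\}^{K-1}$. Then $\Phi\circ f\in\cP(2KL,1)$.
\end{lemma}
\begin{proof}
Since $\Phi'>0$ on $(0,\infty)$, pseudo-convexity and the Lebesgue sets are preserved. We have $t\Phi'(t)=K\Phi(t)$ for $t\le\bar t$, and $t\Phi'(t)\ge\Phi(t)$ for all $t$. This gives \eqref{theta} with $\theta=1$. Finally, $\|\nabla f\|^2\le2Lf$, so the Lipschitz constant of $\Phi'(f)\nabla f$ is at most $L+2L\sup_t t\Phi''(t)\le2KL$.
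\end{proof}

\begin{remark}[normalization]
Rescaling $x$ and $f$ preserves $\theta$ and the ratio $(f(x_k)-f^*)/(LR^2)$, and it maps rules to rules. It therefore suffices to prove a lower bound for one pair $L,R$ fixed in advance. For functions given by Lemma~\ref{impl}, we absorb the factor $1/|\partial_tF|$ into $\lambda_k$ and write
\[
x_{k+1}=x_k-\lambda_k\nabla_xF(x_k,t_k),\qquad t_k=f(x_k).
\]
\end{remark}

\section{Relaxation Processes and Their Convergence}

\begin{theorem}[exact rate of relaxation processes]\label{mono}
There is an absolute constant $c>0$ with the following property. For all $N\ge1$ and $L,R>0$ there are $f\in\cP(L,1)$, in dimension $O(N)$, and a point $x_0$ at distance $R$ from $X^*$ such that every process \eqref{sdm} with $f(x_0)\ge\dots\ge f(x_N)$ satisfies
\[
f(x_N)-f^*\ge cLR^2/N .
\]
\end{theorem}
\begin{proof}
Let $\alpha>0$ be a small absolute constant, $\Lambda=\lceil4+64/\alpha^2\rceil$ and $M=N\Lambda+1$. Fix three smooth functions:
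\begin{itemize}
\item $H$ is even and convex, vanishes only at $0$, and has $H'=1$ on $[1,\infty)$;
\item $\chi$ takes values in $[0,1]$, equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$;
\item $\xi$ is supported in $[-1,1]$, and $\sum_{i\in\mathbb Z}\xi(\cdot-i)^2=1$.
\end{itemize}
Put $u(t)=(\xi(16t-i))_{32M\le i\le48M}$. Then $\|u\|\le1$, with equality on $[2M,3M]$, and $u=0$ outside $(M,4M)$. Moreover, $u(t)\perp u(t')$ when $|t-t'|\ge1/8$. For $x=(z,w)\in\R\times\R^{16M+1}$ set
\[
E(w,t)=\tfrac12\|w\|^2-\alpha\chi(\|w\|)\ip{u(t)}{w},\qquad F(x,t)=H(z)+E(w,t)-t .
\]
For small $\alpha$ we have $\nabla^2_wE\succeq I/2$ and $-2\le\partial_tF\le-1/2$. The minimizer of $E(\cdot,t)$ is $\alpha u(t)$, so $E\ge-\alpha^2/2$.

Let $f$ be given by Lemma~\ref{impl}. It is coercive and nonnegative, and it vanishes only at $0$. Where $\|w\|\le2$, the first and second derivatives of $F$ are $O(1)$. Elsewhere $f=H(z)+\|w\|^2/2$. Hence $f\in\cP(O(1),1/2)$, and \eqref{theta} holds with $\theta=1$ where $f>4M$. Lemma~\ref{power} with $K=2$ and $\bar t=4M$ gives $\Phi\circ f\in\cP(O(1),1)$. This function has the same relaxation processes as $f$.

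Start at $x_0=(z_0,0)$, where $z_0>0$ and $H(z_0)=3M$. We prove by induction that $z_k\ge z_0-k\Lambda$ for $k\le N$. If this holds up to $k$, then $z_0,\dots,z_k\ge1$ and $t_k\in[2M,3M]$. Put $E_i=E(w_i,t_i)$ and $r=\nabla_wE(w_k,t_k)$. We claim that $\|r\|\ge\alpha/4$.

Suppose not. Then $\|w_k-\alpha u(t_k)\|\le\alpha/2$, so $E_k<0$ and $\ip{w_k}{u(t_k)}\ge\alpha/2$. Let $j$ be the first index with $t_j<t_k+1/8$. The vector $w_j$ lies in the span of the $u(t_i)$ with $i<j$, so $w_j\perp u(t_k)$. For $j\le i\le k$, monotonicity gives
\[
E_i+z_i-z_k=t_i-t_k+E_k<1/8 .
\]
It follows that $\|w_i\|<1$ and $\sum_{j\le i<k}\lambda_i=z_j-z_k\le1/4$. Therefore $w_{i+1}=(1-\lambda_i)w_i+\lambda_i\alpha u(t_i)$ for $j\le i<k$. This yields $\ip{w_k}{u(t_k)}\le\alpha/4$, a contradiction.

By monotonicity, the convexity of $H$ and the strong convexity of $E$,
\[
0\ge F(x_{k+1},t_k)\ge-\lambda_k(1+\|r\|^2)+\lambda_k^2\|r\|^2/4 .
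\]
Thus $\lambda_k\le\Lambda$, which completes the induction. We obtain $\Phi(f(x_N))\ge\Phi(2M)=M/2$, while $R=z_0\le4M$ and $M=O(N)$.
\end{proof}

\section{Arbitrary Step-Size Rules and Their Convergence}

Fix $\delta\in(0,1/2]$ and $N\ge1$. Let $C=\lceil C_0\delta^{-2}\rceil$, where $C_0$ is a sufficiently large absolute constant. The constants in $O(\cdot)$ are absolute and do not depend on $C_0$. Set
\begin{gather*}
\eps=10^{-4},\quad K=C^4,\quad \gamma=1-\delta/4,\\
W=C^{-16},\quad h=C^{-21},\quad\tau=C^{-24},\quad\omega=C^{-29},\quad m=W/\tau=C^8 .
\end{gather*}

\paragraph{The underlying quadratic.}
Let $\kappa$ be the least power of $2$ with $\kappa^\gamma\ge NK$. Put $\cS=\{1,\frac12,\frac14,\dots,\frac1\kappa\}$ and $I=\{-3m,\dots,210m\}$. The space $\R^n$ is the orthogonal sum of blocks indexed by $s\in\cS\cup\{0\}$. Each block has one \emph{initial} coordinate and $N|I|$ \emph{reserved} coordinates. We write $x^s$ for the component of $x$ in block $s$. Let $A$ multiply block $s$ by $s$, and put
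\[
\|x\|_A^2=\ip{Ax}{x},\qquad Q(x)=\tfrac12\|x\|_A^2 .
\]
Note that $\|Ax\|\le\|x\|_A$. The point $x_0$ is supported on the initial coordinates, with $x_0^0=0$ and
\[
\tfrac s2\|x_0^s\|^2=p_s:=s^{-\gamma}\Big/\sum_{s'\in\cS}(s')^{-\gamma},\qquad s\in\cS .
\]
Thus $Q(x_0)=1$ and $\|x_0\|^2\le2\kappa$. Along a trajectory we write
\[
Q_k=Q(x_k),\quad G_k=\|Ax_k\|,\quad S_{jl}=\sum_{j\le k<l}\lambda_k,\quad \pi_s(j,l)=\prod_{j\le k<l}(1-\lambda_ks).
\]

\paragraph{Smoothing functions.}
Fix a smooth convex function $\psi$ with $\psi=0$ on $(-\infty,1]$, $\psi'=1$ on $[2,\infty)$ and $\psi''\le2$. For $V>0$ let $\Pi(y,V)=V\psi(y/V)$. This function is jointly convex. It vanishes for $y\le V$ and equals $y-c_\psi V$ for $y\ge2V$, where $c_\psi\in[1,2]$ is a constant. Moreover,
\[
y-2V\le\Pi\le y_+,\quad 0\le\Pi_y\le1,\quad-2\le\Pi_V\le0,\quad\Pi_{VV}\le8/V .
\]
All its second derivatives are $O(1/V)$, and they vanish unless $V<y<2V$. Put
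\[
\varphi(y)=\Pi(y,\omega),\qquad\rho(z)=\Big(\sum_{i\in I}\varphi(z_i)^2\Big)^{1/2},\quad z\in\R^I .
\]
The function $\rho$ is convex, $1$-Lipschitz and nondecreasing in each coordinate, and $\rho(z)\le\|z_+\|$. Where $\rho\ge\omega$, it is smooth with Hessian $O(1/\omega)$. Finally, define
\[
\beta(\zeta)=\big(h\,\psi'(\zeta/\tau-i)\big)_{i\in I},\qquad
\sigma(\zeta)=\eps\varphi(-\zeta)+\eps\varphi(\zeta-210W).
\]
As $\zeta$ grows, the coordinates of $\beta$ rise from $0$ to $h$, one at a time. We have $\|\beta\|=O(\sqrt m\,h)=O(W/C)$.

\paragraph{Patches.}
Some iteration indices $a$ will be declared \emph{anchors}. An anchor receives a level $u_a$ with $|u_a-Q_a|\le2WG_a^2$. It also receives, in each block $s$, reserved unit coordinate vectors $e^s_{a,i}$, $i\in I$, that have not been used before. Define
\begin{gather*}
n_{a,i}=4C\Big(G_ae^0_{a,i}+\sum_{s\in\cS}s\|x_a^s\|e^s_{a,i}\Big),\qquad
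r_a(x)=\Big(\frac{\ip{n_{a,i}}{x}}{G_a^2}\Big)_{i\in I},\\
d_a(x)=\frac{\|x-x_a\|_A^2}{G_a^2},\qquad \zeta_a(t)=\frac{u_a-t}{G_a^2},\qquad V_a=\omega+\eps\varphi(d_a).
\end{gather*}
The vectors $n_{a,i}$ are orthogonal, $\|n_{a,i}\|^2=32C^2G_a^2$, and $V_a\ge\eps d_a$. The \emph{patch} of $a$ is $U_a=T_a-T_a^0$, where
\begin{align*}
T_a(x,t)&=G_a^2\,\Pi\big(\rho(r_a+\beta(\zeta_a))-\sigma(\zeta_a),\,V_a\big),\\
T_a^0(x,t)&=G_a^2\,\Pi\big(\rho(\beta(\zeta_a))-\sigma(\zeta_a),\,V_a\big).
\end{align*}
Both functions are smooth and nonnegative, and $U_a=0$ wherever $r_a=0$. The \emph{box} of $a$ is
\[
B_a=\{(x,t):\ d_a(x)\le W,\ -W\le\zeta_a(t)\le211W\}.
\]

\begin{lemma}[properties of a patch]\label{patch}\leavevmode

{\rm(a)} On $B_a$ we have $\|Ax\|=(1+O(\sqrt W))G_a$, $|t-Q_a|\le220WG_a^2$,
\[
T_a^0=O(W/C)G_a^2,\qquad T_a\le\big(\rho(r_a)+O(W/C)\big)G_a^2 .
\]

{\rm(b)} $T_a$ and $T_a^0$ vanish near each point outside the interior of $B_a$ at which $\rho(r_a)\le\eps\max\{W,d_a\}/4$.

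{\rm(c)} Everywhere $|\partial_tT_a^0|\le2\eps$. On $B_a$ we have
\[
-3C^3\le\partial_tU_a\le3\eps,\qquad\nabla_x^2U_a\succeq-68\eps A .
\]

{\rm(d)} On $B_a$, the first and second derivatives of $U_a/G_a^2$ with respect to the variables $(x/G_a,\,t/G_a^2)$ are at most $C^{O(1)}$ in norm.
\end{lemma}
\begin{proof}
Parts (a) and (d) follow from the definitions, the chain rule and the inequality $\rho(r_a+\beta)\le\rho(r_a)+\|\beta\|$.

In (b), either $d_a\ge W$, and then $\rho(r_a)+\|\beta\|<\eps d_a\le V_a$; or $d_a<W$, and then $\sigma\ge\eps(W-2\omega)>\rho(r_a)+\|\beta\|$.

For (c), note that $|\sigma'|\le\eps$ and $0\le\partial_\zeta\rho(r_a+\beta)\le2h/\tau=2C^3$. If $\zeta\ge-W$, then at least $m$ coordinates of $\beta$ equal $h$, so
\[
0\le\partial_\zeta\rho(\beta)\le2h/(\tau\sqrt m)=2/C .
\]
Since $T_a^0$ vanishes outside $B_a$, the bounds on the $t$-derivatives follow.

Next, $G_a^2\nabla d_a\nabla d_a^{\top}\preceq4d_aA$ by the Cauchy--Schwarz inequality. Hence
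\[
0\preceq G_a^2\nabla^2V_a\preceq18\eps A,\qquad G_a^2\nabla V_a\nabla V_a^\top\preceq4\eps V_aA .
\]
The convexity of $\rho$ and the properties of $\Pi$ now give $\nabla_x^2T_a\succeq-36\eps A$ and $\nabla_x^2T_a^0\preceq32\eps A$.
\end{proof}

We answer a given step-size rule by the following procedure. Lemma~\ref{run} shows that it is well defined.

\medskip
\noindent{\bf Algorithm} (resisting strategy).

\noindent Step 0. Set $k=0$. There are no anchors yet.

\noindent Step 1. Declare $k$ an anchor if $k=0$, or if $S_{ak}\ge100W$ for the latest anchor $a$. In that case put
\[
u_k=\begin{cases}Q_k+WG_k^2,&\text{if $k=0$ or $\lambda_{k-1}\ge100W$},\\ Q_k-2WG_k^2,&\text{otherwise.}\end{cases}
\]

\noindent Step 2. Let $U=\sum_a\mathbf 1_{B_a}U_a$, the sum being over the anchors declared so far, and let $\tilde F(x,t)=Q(x)-t+U(x,t)$. Denote the root of $\tilde F(z,\cdot)$ by $t(z)$. Put $t_k=t(x_k)$ and $g_k=\nabla_x\tilde F(x_k,t_k)$. Report the gradient $g_k/|\partial_t\tilde F(x_k,t_k)|$ and the values $t(z)$ on the ray $z=x_k-\lambda g_k$, $\lambda\ge0$.

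\noindent Step 3. The rule selects $x_{k+1}=x_k-\lambda_kg_k$. Increase $k$ by one, and go to Step~1 if $k<N$.

\begin{definition}[regular step]
An anchor $a$ is \emph{recent at $j$} if $a\le j$ and $S_{aj}\le1000W$. Step $j$ is \emph{regular} if
\[
g_j=Ax_j+\nu_j,\qquad\nu_j=\sum_{a\text{ recent at }j}\ \sum_{i\in I}w_{j,a,i}\,n_{a,i},
\]
where $w_{j,a,i}\ge0$, $\sum_iw_{j,a,i}^2\le1$, and
\begin{equation}\label{noise}
2Cs\|x_j^s\|\le\|\nu_j^s\|\le20Cs\|x_j^s\|,\qquad s\in\cS .
\end{equation}
\end{definition}

\begin{lemma}[geometry of regular trajectories]\label{traj}
Let the steps $0,\dots,l-1$ be regular, with arbitrary nonnegative step-sizes. Let $j<l$ and $s\in\cS$.

{\rm(a)} $\|x_{j+1}^s\|^2\ge\big((1-\lambda_js)^2+(C\lambda_js)^2\big)\|x_j^s\|^2$.

{\rm(b)} If $S_{jl}\le C^{-4}$, then
\[
\|x_l^s-x_j^s\|=O(CS_{jl}s)\|x_j^s\|,\qquad Q_j-Q_l=(1+O(1/C))S_{jl}G_j^2 .
\]

{\rm(c)} $Q_j-Q_l+7\|x_l-x_j\|_A^2\ge\frac14\min\{S_{jl},1\}G_j^2$.

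{\rm(d)} $\|r_a(x_l)_+\|=O(1/C)\,d_a(x_l)$ for every anchor $a\le l$.
\end{lemma}
\begin{proof}
We use the formula
\begin{equation}\label{duh}
x_l^s=\pi_s(j,l)x_j^s-\sum_{j\le k<l}\lambda_k\pi_s(k+1,l)\nu_k^s ,
\end{equation}
which also holds for $s=0$.

(a) The coordinates of an anchor $a$ vanish at $x_a$. If $a$ is recent at $j$, then all the factors $1-\lambda_ks$ with $a\le k<j$ are positive, so these coordinates are nonpositive at $x_j$. Hence $\ip{x_j^s}{\nu_j^s}\le0$, which proves (a) when $\lambda_js\le1$. When $\lambda_js>1$, the triangle inequality gives the stronger bound $\|x_{j+1}^s\|\ge(2C-1)\lambda_js\|x_j^s\|$.

We record two consequences of (a):
\begin{gather}
\|x_{j+1}^s\|\ge\max\{\tfrac12,C\lambda_js\}\|x_j^s\|,\label{one}\\
\|x_l^s\|\ge C|\pi_s(j,l)|\,\|x_j^s\|\quad\text{if $\lambda_ks>1$ for some $k\in[j,l)$}.\label{flip}
\end{gather}
In particular, all the numbers $G_k$ are positive.

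(b), (c) The first estimate in (b) follows from $\|x_{k+1}^s-x_k^s\|\le21C\lambda_ks\|x_k^s\|$. Write $x_j^s=y+y'$, where $y'$ consists of the coordinates of the anchors recent at $j$. By that estimate and \eqref{noise}, $\|y'\|=O(WCs)\|x_j^s\|$.

For $k\ge j$, the vector $\nu_k^s$ is orthogonal to $y$. It is also orthogonal to $y'$ unless $S_{jk}\le1000W$. Consequently $|\ip{x_j^s}{\nu_k^s}|=O(WC^2s^2)\|x_j^s\|^2$. Put $\Delta=x_l^s-x_j^s$ and $\pi=\pi_s(j,l)$.

Suppose first that $\lambda_ks\le1$ for all $k\in[j,l)$. The numbers $\lambda_ks\,\pi_s(k+1,l)$ are nonnegative and sum to $1-\pi$. So \eqref{duh} gives
\begin{equation}\label{decay}
-\ip{x_j^s}{\Delta}=(1-\pi)(1+O(WC^2))\|x_j^s\|^2,\qquad 1-e^{-sS_{jl}}\le1-\pi\le sS_{jl}.
\end{equation}
Suppose instead that some $\lambda_ks>1$. If $|\pi|\le1/2$, then $\|\Delta\|\ge\|y\|/2$. If $|\pi|>1/2$, then $\|x_l^s\|\ge C\|x_j^s\|/2$ by \eqref{flip}. Either way, $\|\Delta\|\ge\|x_j^s\|/3$.

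In both cases we obtain
\[
-\ip{x_j^s}{\Delta}+6\|\Delta\|^2\ge\tfrac14\min\{sS_{jl},1\}\|x_j^s\|^2 .
\]
Multiply by $s$, sum over $\cS$, and use the identity
\[
Q_j-Q_l=-\ip{Ax_j}{x_l-x_j}-\tfrac12\|x_l-x_j\|_A^2 .
\]
This proves (c). The same identity, \eqref{decay} and the first estimate in (b) prove the second estimate in (b).

(d) Let $J$ be the set of $j<l$ at which $a$ is recent. Since $G_a^2=\sum_ss^2\|x_a^s\|^2$, formula \eqref{duh} yields
\begin{equation}\label{read}
G_a^2\,r_a(x_l)_i=-16C^2\sum_{j\in J}\lambda_jw_{j,a,i}\sum_{s\in\cS}s^2\|x_a^s\|^2\big(1+\pi_s(j+1,l)\big).
\end{equation}
The term $1$ in the last factor comes from block $0$. With $J_s=\{j\in J:\pi_s(j+1,l)<-1\}$ we get
\[
G_a^2\|r_a(x_l)_+\|\le16C^2\sum_{s\in\cS}s\|x_a^s\|\sum_{j\in J_s}\lambda_js\,|\pi_s(j+1,l)|\,\|x_a^s\| .
\]
For $j\in J_s$, part (b), \eqref{one} and \eqref{flip} give
\[
\|x_l^s\|\ge\tfrac C2\max\{\tfrac12,C\lambda_js\}\,|\pi_s(j+1,l)|\,\|x_a^s\| .
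\]
So each term of the inner sum is at most $\min\{4\lambda_j/C,\,2/C^2\}\|x_l^s\|$. The step-sizes with indices in $J$, except the last one, sum to at most $1000W$. Hence the inner sum is at most $3\|x_l^s\|/C^2$.

If $J_s$ is nonempty, the same display gives $\|x_l^s\|\ge C\|x_a^s\|/4$. Block $s$ therefore contributes at most
\[
48s\|x_a^s\|\|x_l^s\|=O(1/C)\,s\|x_l^s-x_a^s\|^2 .
\]
Summation over $s$ proves (d).
\end{proof}

\begin{lemma}[correctness of the strategy]\label{run}
The algorithm is well defined, and all its steps are regular. A new patch changes none of the values and gradients reported earlier. Every point $(x,t)$ lies in at most $20$ boxes. On the union $\cR$ of the search rays,
\begin{equation}\label{rays}
\rho(r_a(z))=O(1/C)\,d_a(z)\ \text{ for all }a,\qquad t(z)=Q(z)+O(W/C)\|Az\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Assume that the steps before $k$ are regular and that Step~1 has been executed at $k$.

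\emph{1. Boxes.} Suppose that the boxes of anchors $a<a'$ meet. By Lemma~\ref{patch}(a), $G_{a'}=(1+O(\sqrt W))G_a$, $|Q_a-Q_{a'}|\le441WG_a^2$ and $7\|x_a-x_{a'}\|_A^2\le29WG_a^2$. Lemma~\ref{traj}(c) gives $S_{aa'}\le1900W$. Consecutive anchors satisfy $S_{aa'}\ge100W$, so at most $20$ boxes share a point.

\emph{2. Rays.} Let $z$ be $x_0$ or a point of the ray of a regular step $j$. If $a\le j$, the first estimate in \eqref{rays} follows from Lemma~\ref{traj}(d), applied with $x_{j+1}=z$. In the remaining cases $r_a(z)=0$.

By Lemma~\ref{patch}(b), $\tilde F$ is smooth near $\{z\}\times\R$, and the indicators in $U$ can be omitted there. By Lemma~\ref{patch}(c), $-K\le\partial_t\tilde F\le-1/2$ on this line. So $t(z)$ is well defined, and Lemma~\ref{patch}(a) gives the second estimate in \eqref{rays}. This applies to $x_k$ now. It will apply to the $k$-th ray once step $k$ is shown to be regular.

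\emph{3. Consistency.} Let $k$ be an anchor. On the earlier rays $r_k=0$, so $U_k=0$ there for all $t$. To preserve the gradients, it suffices to show that $(x_j,t_j)\notin B_k$ for $j<k$. We may assume $d_k(x_j)\le W$.

If $S_{jk}\ge100W$, then Lemma~\ref{traj}(c) gives $Q_j\ge Q_k+17WG_k^2$. Otherwise $u_k=Q_k-2WG_k^2$, and $Q_j\ge Q_k$ by Lemma~\ref{traj}(b). In both cases \eqref{rays} gives $t_j>u_k+WG_k^2$, as required.

\emph{4. The form of the gradient.} If $(x_k,t_k)\in B_a$, then $Q_a-Q_k\le221WG_a^2$. By Lemma~\ref{traj}(c), $a$ is recent at $k$. Lemma~\ref{traj}(b) then gives $\|x_a^s\|=(1+O(1/C))\|x_k^s\|$ and $d_a(x_k)=O(C^2W^2)<\omega$. Thus $V_a=\omega$ near $x_k$, and $T_a^0$ does not depend on $x$ there.

Put $y=r_a(x_k)+\beta(\zeta_a(t_k))$. We have $\nabla_xU_a=\sum_iw_{k,a,i}n_{a,i}$, where
\begin{equation}\label{w}
w_{k,a,i}=\varphi'\big(\rho(y)-\sigma(\zeta_a(t_k))\big)\,\frac{\varphi(y_i)\varphi'(y_i)}{\rho(y)},
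\end{equation}
and the weights are zero if $\rho(y)=0$. They are nonnegative, and $\sum_iw_{k,a,i}^2\le1$. At most $20$ anchors contribute, so the upper bound in \eqref{noise} holds.

If $T_a(x_k,t_k)\ge\tau G_a^2$ for some $a$, then the first factor in \eqref{w} equals $1$ and $\rho(y)\ge\tau$. Since $\varphi'(y_i)<1$ implies $\varphi(y_i)\le\omega$,
\[
\sum_iw_{k,a,i}^2\ge1-|I|\omega^2/\tau^2=1-O(C^{-2}).
\]
This gives the lower bound in \eqref{noise}. It remains to rule out that
\begin{equation}\label{bad}
T_a(x_k,t_k)<\tau G_a^2\quad\text{for every anchor }a .
\end{equation}

\emph{5. The patches cannot all be exhausted.} We first find an anchor $a$ with
\begin{equation}\label{cover}
S_{ak}\le203W,\qquad 0\le\zeta_a(t_k)\le210W .
\end{equation}
For a recent anchor, \eqref{rays} and Lemma~\ref{traj}(b) show that $\zeta_a(t_k)$ equals $S_{ak}+W$ or $S_{ak}-2W$, according to the choice of $u_a$, up to an error $O(W/C)$. The latest anchor $a'$ has $S_{a'k}<100W$. It satisfies \eqref{cover} unless $u_{a'}$ is of the second kind and $S_{a'k}<3W$. In that case the preceding anchor $a$ has $100W\le S_{aa'}<200W$, and it satisfies \eqref{cover}.

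Fix such an $a$, assume \eqref{bad}, and let $a\le j<k$. Consider the at most $40$ anchors $a'$ whose boxes contain $(x_j,t_j)$ or $(x_k,t_k)$. Each of them is recent at $j$ or at $k$. By Lemma~\ref{traj}(b), each has $V_{a'}=\omega$ at both $x_j$ and $x_k$. Hence
\[
\Theta(t)=t+\sum_{a'}T^0_{a'}(x,t)
\]
is the same function for $x=x_j$ and for $x=x_k$. By Lemma~\ref{patch}(c), $1/2\le\Theta'\le3/2$. The equations $\tilde F(x_j,t_j)=\tilde F(x_k,t_k)=0$ and \eqref{bad} give
\[
\Theta(t_j)\ge Q_j,\qquad\Theta(t_k)\le Q_k+21\tau G_a^2 .
\]
Together with Lemma~\ref{traj}(b), this proves
\begin{equation}\label{short}
t_j<t_k+2\tau G_a^2\ \Longrightarrow\ Q_j-Q_k\le24\tau G_a^2\ \Longrightarrow\ S_{jk}\le30\tau .
\end{equation}

Now take $i=\lfloor\zeta_a(t_k)/\tau\rfloor-2\in I$. Then $\beta_i(\zeta_a(t_k))=h$, while $\beta_i(\zeta_a(t))=0$ for $t\ge t_k+2\tau G_a^2$. By \eqref{read}, $r_a(x_j)_i\le0$. So \eqref{w} shows that $w_{j,a,i}>0$ only if $t_j<t_k+2\tau G_a^2$.

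By \eqref{short}, the step-sizes of all such steps sum to at most $30\tau$. Hence \eqref{read} gives $r_a(x_k)_i\ge-960C^2\tau\ge-h/2$. Since $\sigma(\zeta_a(t_k))=0$,
\[
T_a(x_k,t_k)\ge\varphi(\varphi(h/2))\,G_a^2\ge(h/2-4\omega)G_a^2>\tau G_a^2 .
\]
This contradicts \eqref{bad}. Step $k$ is therefore regular.
\end{proof}

\begin{lemma}[slow decrease]\label{slow}
$Q_k\ge e^{-1/K}$ for all $k\le N$.
\end{lemma}
\begin{proof}
Let $\ell(z)=\ln(1-2z+C^2z^2)$ for $z\ge0$. Then $\ell(z)\ge-4z$ everywhere, $\ell(z)\ge0$ for $z\ge2/C^2$, and $\ell(z)\ge1/2$ for $z\ge1/C$. We claim that
\begin{equation}\label{pot}
\sum_{s\in\cS}s^{-\gamma}\ell(\lambda s)\ge-1\qquad\text{for every }\lambda\ge0 .
\end{equation}
The negative terms have total absolute value at most
\[
\sum_{s:\,\lambda s<1}4\lambda s^{1-\gamma}\le\frac{4\lambda^\gamma}{1-2^{-\delta/4}}\le\frac{32\lambda^\gamma}{\delta}.
\]
If $\lambda<1/C$, this is at most $1$. If $\lambda/\kappa\ge1/C$, there are no negative terms. Otherwise some $s\in\cS$ has $1/C\le\lambda s<2/C$. Its term is at least $\frac12(C\lambda/2)^\gamma\ge\sqrt C\lambda^\gamma/4\ge32\lambda^\gamma/\delta$. This proves \eqref{pot}.

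By Jensen's inequality, Lemma~\ref{traj}(a) and \eqref{pot},
\[
\ln Q_k=\ln\sum_{s\in\cS}p_s\frac{\|x_k^s\|^2}{\|x_0^s\|^2}\ge\sum_{j<k}\sum_{s\in\cS}p_s\,\ell(\lambda_js)\ge-\frac{k}{\kappa^\gamma}\ge-\frac1K.\qedhere
\]
\end{proof}

The function $\tilde F$ is discontinuous away from the rays. We now repair it without changing any answer.

\begin{lemma}[extension to the whole space]\label{ext}
There is $L_0=C^{O(1)}\ln(N+1)$, independent of the rule, such that all the reported answers belong to one function $f\in\cP(L_0,1/K)$. This function has $f^*=0$ and $\operatorname{dist}(x_0,X^*)=\|x_0\|$. It satisfies \eqref{theta} with $\theta=1$ whenever $(x,f(x))$ lies in no box.
\end{lemma}
\begin{proof}
Let $U$ be the final sum of patches, and let $q=2+\ln(N+1)$. Put
\begin{gather*}
Z=\eps^2W\big(\|Ax\|^2+\min_aG_a^2\big),\qquad P_a=100G_a^2\,\Pi\big(\rho(r_a),\,\eps^2(W+d_a)\big),\\
P_*=\eta\|x\|^2,\qquad P=\Big(P_*^q+\sum_aP_a^q\Big)^{1/q}.
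\end{gather*}
Choose $\eta\in(0,1]$ so small that $P_*\le Z/3$ on $\cR$. This is possible because there are finitely many rays, and $\|Az\|$ grows at least linearly along each of them by \eqref{one}. Define
\[
F=Q-t+U+\Pi(P-U,Z).
\]
By Lemma~\ref{patch}(a), $U\ge-O(W/C)\|Ax\|^2\ge-Z/3$ everywhere. By \eqref{rays}, all $P_a$ vanish on $\cR$. Hence $P-U<Z$ and $F=\tilde F$ near $\cR\times\R$.

\emph{1. The function $P$.} Each component $P_a$ or $P_*$ is smooth and nonnegative, and its Hessian has norm at most $C^{O(1)}$. For $P_a$ this follows from the $O(1/V)$ bound on the second derivatives of $\Pi$ and from $G_a^2\|\nabla d_a\|^2\le4d_a$. Consequently $\|\nabla P_a\|^2\le C^{O(1)}P_a$. Also $\nabla^2P_a\succeq-400\eps^2A$.

Let $a$ now range over the anchors and $*$. The weights $v_a=(P_a/P)^{q-1}$ sum to at most $(N+1)^{1/q}\le e$. Where $P>0$, we have $\nabla P=\sum_av_a\nabla P_a$ and
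\[
0\preceq\nabla^2P-\sum_av_a\nabla^2P_a\preceq(q-1)\sum_{a:\,P_a>0}v_a\frac{\nabla P_a\nabla P_a^\top}{P_a}.
\]
Therefore
\begin{equation}\label{P}
\|\nabla P\|^2\le C^{O(1)}P,\qquad\|\nabla^2P\|\le C^{O(1)}q,\qquad\nabla^2P\succeq-\eps A .
\end{equation}
We also have $0\preceq\nabla^2Z\preceq\eps A$ and $\|\nabla Z\|^2\le Z$.

\emph{2. Smoothness and convexity.} Fix a point $(x,t)$. Let $\bar\rho$ be the largest $\rho(r_a)$ among the boxes that contain it, with $\bar\rho=0$ if there are none.

Suppose that $\bar\rho\ge\eps W/4$, with the maximum attained at $a$. At our point,
\[
P\ge100G_a^2(\bar\rho-4\eps^2W),\qquad Z\le3\eps^2WG_a^2 .
\]
Throughout a neighborhood, Lemma~\ref{patch}(a) gives $U\le21G_a^2(\bar\rho+O(W/C))$. Hence $P-U>2Z$ nearby. There $F=Q-t+P-c_\psi Z$, which does not involve $U$.

Suppose that $\bar\rho<\eps W/4$. Then $U$ is smooth nearby by Lemma~\ref{patch}(b). Moreover, $|U|=O(Z)$ and $\nabla_x^2U\succeq-1360\eps A$ at our point.

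The function $P$ affects $F$ only where $P\ge Z+U>0$. Thus $F\in C^2$ in both cases. The function $(U,P,Z)\mapsto U+\Pi(P-U,Z)$ is convex, and its partial derivatives lie in $[0,1]$, $[0,1]$ and $[-2,0]$, respectively. It follows that
\[
\nabla_x^2F\succeq(1-1363\eps)A\succeq0,\qquad-K\le\partial_tF\le-1/2 .
\]
Let $f$ be given by Lemma~\ref{impl}. It reproduces all the reported answers.

\emph{3. The Lipschitz constant.} Suppose first that $(x,t)$ lies in no box, or that $P-U>2Z$ nearby. Then $F+t$ is locally independent of $t$. Its Hessian is at most $C^{O(1)}q$ in norm, by \eqref{P} and the bounds on $Z$. Here we use that the second derivatives of $\Pi(P,Z)$ are $O(1/Z)$ and vanish unless $P<2Z$.

At every other point we are in a box, $\bar\rho<\eps W/4$ and $P\le U+2Z$. So $P=O(Z)$, and $Z$ is of order $W\|Ax\|^2$. Lemma~\ref{patch}(d) and \eqref{P} give $\|\nabla_xF\|\le C^{O(1)}\|Ax\|$. For $\hat v=(v,v')\in\R^n\times\R$ they also give
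\[
|\ip{\nabla^2F\,\hat v}{\hat v}|\le C^{O(1)}q\Big(\|v\|^2+\frac{|v'|^2}{\|Ax\|^2}\Big).
\]
In \eqref{diff} we have $|v'|\le2\|\nabla_xF\|\|v\|$. Hence $\|\nabla^2f\|\le C^{O(1)}q$ everywhere.

\emph{4. Minimizers.} From $F+t\ge Q+U\ge Q/2$ we get $f\ge Q/2$. From $F+t\ge Q+P_*-2Z$ we see that $f$ is coercive. Also $f(0)=0$.

Thus $f^*=0$, and every minimizer $x^*$ lies in $\ker A$. No box contains a point $(x^*,t)$, so $F(x^*,t)=-t$ for all $t$. Lemma~\ref{impl} gives \eqref{theta} with $\theta=1/|\partial_tF|$. This number is at least $1/K$, and it equals $1$ outside the boxes. Finally, $x_0\perp\ker A$, so $\operatorname{dist}(x_0,X^*)=\|x_0\|$.
\end{proof}

\begin{theorem}[optimality of the exponent one]\label{main}
There is an absolute constant $b$ with the following property. Let $\delta\in(0,1/2]$, $N\ge1$ and $L,R>0$. For every step-size rule there are $f\in\cP(L,\delta^b)$, in dimension at most $\delta^{-b}N\ln(N+1)$, and a point $x_0$ at distance $R$ from $X^*$ such that
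\begin{equation}\label{lower}
\min_{k\le N}f(x_k)-f^*\ge\delta^b\,\frac{LR^2}{N^{1+\delta}} .
\end{equation}
\end{theorem}
\begin{proof}
The numbers $L_0$ and $R_0=\|x_0\|$ are fixed before the run. By Lemmas~\ref{run} and~\ref{ext}, the rule generates the constructed trajectory on a function $f\in\cP(L_0,1/K)$ with $f^*=0$. By \eqref{rays} and Lemma~\ref{slow},
\[
f(x_k)\ge(1-W)e^{-1/K}\ge1/2,\qquad k\le N .
\]
On the other hand, $R_0^2\le2\kappa\le4(NK)^{1+\delta/2}$ and $\ln(N+1)=O(N^{\delta/2}/\delta)$. So $L_0R_0^2\le C^{O(1)}N^{1+\delta}$. The dimension is $O(Nm\ln\kappa)$. Since $C=O(\delta^{-2})$ once $C_0$ is fixed, the theorem follows by rescaling.
\end{proof}

For $N\ge8$ take $\delta=1/\ln N$, so that $\theta=(\ln N)^{-b}$. By Theorem~\ref{main} and Lemma~\ref{upper}, the smallest worst-case error of a step-size rule on $\cP(L,\theta)$ lies between
\[
\frac{LR^2}{eN\ln^bN}\qquad\text{and}\qquad\frac{LR^2\ln^bN}{N}.
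\]
On the same class, $N$ iterations of the method of \cite{HSS} give the error $O(LR^2\ln^{2b}N/N^2)$.

The small value of $\theta$ is needed only against rules that can more than double the initial error.

\begin{corollary}[the case $\theta=1$]\label{cor}
With a larger absolute constant $b$, the following holds for $\delta,N,L,R$ as above. For every step-size rule there are $f\in\cP(L,1)$ and a point $x_0$ at distance $R$ from $X^*$ such that either \eqref{lower} holds, or $f(x_k)-f^*>2(f(x_0)-f^*)$ for some $k\le N$.
\end{corollary}
\begin{proof}
Take $\Phi$ from Lemma~\ref{power} with $\bar t=1+6/K$. Run the resisting strategy, but report the values and gradients of $\Phi\circ f$. If $Q_k>1+5/K$ for some $k$, stop before Step~1 at the first such $k$.

On every box, $t\le Q_a+2WG_a^2\le(1+4W)Q_a\le\bar t$. Hence $\Phi\circ f\in\cP(2KL_0,1)$ by Lemmas~\ref{ext} and~\ref{power}. We have $f(x_0)=1$, $\Phi(1)\ge e^{-6}/K$, and $\Phi(t)=t^K\Phi(1)$ for $t\le\bar t$.

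If the run was stopped at $k$, then $f(x_k)\ge1+4/K$ by \eqref{rays}, so $\Phi(f(x_k))>2\Phi(1)$. Otherwise $\Phi(f(x_k))\ge(1-W)^Ke^{-1}\Phi(1)\ge\Phi(1)/3$ for all $k\le N$. This gives \eqref{lower} as in the proof of Theorem~\ref{main}.
\end{proof}

\section{Conclusions}

The exponent in the rate $O(1/k)$ of \cite{Gab} cannot be improved, under the hypotheses of that paper, by any deterministic step-size rule. Among relaxation processes the rate is optimal up to a constant factor, even for $\theta=1$ and with complete knowledge of the objective. Thus acceleration by step-sizes does not extend from convex functions to this pseudo-convex class as a whole, although acceleration by momentum does.

Two cases remain open. First, for a fixed $\theta\le2^{-b}$, Theorem~\ref{main} bounds the attainable exponent by $1+\theta^{1/b}$. We have not decided whether it equals $1$ for each fixed $\theta$. By Corollary~\ref{cor}, a rule with a larger exponent would sometimes have to more than double the initial error. Second, Theorem~\ref{main} does not cover randomized rules, or rules that evaluate full gradients at rejected trial points. Theorem~\ref{mono} covers both when they are monotone.

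\end{document}
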